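# The Price of Outliers in SVM: A Tight Trade-off between Margin, Outliers and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that all but $k$ points of a data set have diameter $D$ and can be separated with margin $\rho$. The bi-criteria problem of SVM with outliers asks for a margin of $(1-\epsilon)\rho$ after discarding $(1+\delta)k$ points. We show that its complexity is, up to polynomial factors,

$$\left(1+\delta^{-2}\right)^{\Theta\left(D^2/(\epsilon\rho^2)\right)}.$$

The upper bound holds for every $\delta>0$, and is attained by an algorithm whose time is linear in the number of points and in the dimensionality. We prove the matching lower bound in two senses. For running time, it holds for every fixed $\delta$ under the randomized Exponential Time Hypothesis, with one universal constant in the exponent. For communication, and for the trade-off between memory and independent samples, it holds unconditionally. Thus the Random Gradient Descent Tree of Ding and Xu has the optimal exponent for bounded $\delta$, but not for large $\delta$.

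## 1 Introduction

A few mislabeled points are enough to destroy the margin of a Support Vector Machine (SVM). There are two kinds of remedies. Soft margin SVM (Cortes and Vapnik 1995) and $\nu$-SVM (Schölkopf et al. 2000) keep the problem convex, but may give up many good points for each bad one. Combinatorial methods search for the outliers and lose few good points, but take exponential time.

Ding and Xu (2015) measured a solution by two criteria: the fraction $\epsilon$ of the margin that is lost, and the factor $1+\delta$ by which the number of outliers grows. Their Random Gradient Descent Tree (RGD-tree) is a branching version of Gilbert's algorithm. On clean data, Gilbert's algorithm takes $O(h)$ steps (Gärtner and Jaggi 2009), where

$$h=\frac{D^2}{\epsilon\rho^2}.$$

With the analysis stated in (Ding 2020), the RGD-tree takes $(1+1/\delta)^{O(h)}hnd$ time for $n$ points in $\mathbb R^d$.

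The same problem is studied as proper agnostic learning of halfspaces. Let $R$ be the ratio of radius to margin. For constant $\epsilon$ and large $\delta$, an algorithm of Diakonikolas, Kane, and Manurangsi (2019) takes time $n^{\tilde O(R^2/\delta^2)}\mathrm{poly}(n,d)$. They also proved a lower bound of $2^{R^{2-o(1)}}$ for each constant $\delta$, under the randomized Exponential Time Hypothesis (ETH). The $o(1)$ absorbs all dependence on a fixed $\delta$ or $\epsilon$, so this bound does not tell us what either criterion costs.

### 1.1 Our Results

We determine the joint dependence on $\epsilon$, $\delta$ and $D/\rho$.

- **Algorithm (Theorems 1 and 2).** For all $\epsilon\in(0,1]$ and $\delta>0$, one-class and two-class SVM with outliers can be solved in time $(1+\delta^{-2})^{O(h)}\cdot O(h^{3/2}nd)$. For large $\delta$, the exponent of the RGD-tree drops from $h/\delta$ to $h/\delta^2$.
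- **Time lower bound (Theorem 3).** Under randomized ETH, there is a universal $c>0$ such that time $(1+\delta^{-2})^{ch}$ times a polynomial is impossible for every fixed $\delta$. This holds whether $h$ grows through $D/\rho$ or through $1/\epsilon$.
- **Unconditional lower bounds (Theorem 4).** The same exponential is needed in communication when the data are split between two machines. It also governs the trade-off between memory and sample size for independent samples. Here $\delta$ may vary with $h$, up to order $\sqrt h$.

At that end of the range, our algorithm deletes far points and solves a single $\nu$-SVM. It then discards $O(kD/(\rho\sqrt\epsilon))$ points, whereas the usual hinge loss argument has $1/\epsilon$ in place of $1/\sqrt\epsilon$. By Theorem 4, polynomial communication cannot improve this by more than a factor $O(\sqrt{\log h})$.

Earlier communication lower bounds for agnostic learning concern exact or additive error (Kane et al. 2019; Filmus, Mehalel, and Moran 2022). Like them, we use set disjointness. If the output need not be a hyperplane, a constant factor is attainable with polynomial communication (Balcan et al. 2012).

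Our algorithm builds on the repeated removal of suspicious points (Diakonikolas et al. 2019; Filmus, Mehalel, and Moran 2022) and on the use of random halfspaces against noise (Long and Servedio 2011). The observation that harmful outliers must be strongly correlated with some direction appears in (Diakonikolas, Kane, and Manurangsi 2019).

Our reduction uses list-recoverable codes (Guruswami and Indyk 2001), the lifting of Sherali and Adams (1990), rounding by conditioning (Barak, Raghavendra, and Steurer 2011; Raghavendra and Tan 2012), and the decoding of a tensor code from a small guess (Gopalan, Guruswami, and Raghavendra 2011). It needs no PCP theorem, and so loses only a constant in the exponent.

## 2 Random Filter Tree

Section 2.1 defines the problem and recalls the case of bounded $\delta$. Sections 2.2 and 2.3 give the new algorithm and its correctness. Section 2.4 treats two classes, and Section 2.5 accounts for the resources.

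### 2.1 Gilbert Algorithm and One-class SVM with Outliers

**Definition 1.** *An instance consists of a multiset $P$ of $n$ points in $\mathbb R^d$, an integer $k\ge1$, and numbers $\rho,D>0$. It is promised that some $n-k$ points, the inliers, have diameter at most $D$ and satisfy $\langle w^*,p\rangle\ge\rho$ for a common unit vector $w^*$. The other points are the outliers.*

*A unit vector $w$ **misses** $p$ if $\langle w,p\rangle\le(1-\epsilon)\rho$. It is an **$(\epsilon,\delta)$-approximation** if it misses at most $(1+\delta)k$ points.*

For $\epsilon=1$, a missed point is a misclassified point. We assume $n>(1+\delta)k$, since otherwise any $w$ works, and $h\ge1$, since $D$ may be enlarged.

If $\rho$ is the unknown optimal margin, then $\rho\le\|p\|\le\rho+D$ for every inlier $p$. Given a bound $R$ on $D/\rho$, it therefore suffices to try $O(\epsilon^{-1}\log(2+R))$ values of $\rho$ below the norm of a sampled inlier.

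The first lemma is the known analysis of the RGD-tree. We include its short proof.

**Lemma 1** (Ding and Xu 2015; Ding 2020). *In $O(hnd)$ time, one can find an $(\epsilon,\delta)$-approximation with probability at least $(1+1/\delta)^{-4h-2}$.*

*Proof.* Start from a random point $x\in P$. While $x/\|x\|$ is not an approximation, draw a random missed point $p$ and move $x$ to the point of $\overline{xp}$ nearest the origin. Each draw is an inlier with probability at least $\delta/(1+\delta)$.

Suppose all draws are inliers, and put $G=\|x\|^2-(1-\epsilon)^2\rho^2$. Then $G\ge\epsilon\rho^2$, and

$$\langle x,x-p\rangle\ge\|x\|^2-(1-\epsilon)\rho\|x\|\ge G/2.$$

So the next value of $G$ is at most $G-tG+t^2D^2$ for every $t\in[0,1]$. Taking $t=1$ shows that $G\le D^2$ after the first step. Taking $t=G/(2D^2)$ shows that each later step increases $1/G$ by at least $1/(4D^2)$. Hence there are at most $4h+1$ steps. □

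For $\delta\le20$, repeating Lemma 1 gives the bound we want. For larger $\delta$, we use Gilbert's algorithm in the following form.

**Lemma 2** (Jaggi 2013). *Let $\mathcal R$ be a polytope of diameter at most 2, and let $0<\zeta<1$. Run the Frank–Wolfe algorithm for $\|x\|^2/2$ on $\mathcal R$ with step sizes $2/(t+2)$. One of the first $O(1/\zeta)$ iterates has **gap** at most $\zeta$, that is, $\langle x,x-y\rangle\le\zeta$ for all $y\in\mathcal R$. Each iteration minimizes one linear function over $\mathcal R$.*

### 2.2 The Tree for Large $\delta$

Let $\delta\ge20$, and scale the instance so that $D=1/2$. Put

$$\alpha=\frac\delta5,\qquad \eta=\frac{\rho\sqrt\epsilon}{2}=\frac1{4\sqrt h},\qquad \Lambda=\frac{16}{\alpha\eta}=\frac{320\sqrt h}{\delta}.$$

Each node of the tree holds weights $\omega_p\in[0,1]$. They define a reduced convex hull (Crisp and Burges 1999),

$$\mathcal R(\omega)=\Big\{\frac1{\alpha k}\sum_p m_p\,p\;:\;0\le m_p\le\omega_p,\ \sum_p m_p=\alpha k\Big\}.$$

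Finding its point nearest the origin is a weighted $\nu$-SVM. We write $m(A)=\sum_{p\in A}m_p$.

**Main idea.** If this $\nu$-SVM fails, its inlier support vectors lie at distance $\eta$ beyond some hyperplane through their weighted mean $x$ with the outliers. The distance is of order $\rho\sqrt\epsilon$, although the margin was missed only by $\rho\epsilon$. The outliers carry a $1/\alpha$ fraction of the mass, so to balance the inliers they must lie about $\alpha\eta$ away on the other side. A random hyperplane then has a reasonable chance of cutting off many outliers and few inliers. The children of a node correspond to such cuts.

**Algorithm 1** (one random path of the tree)

1. Draw $p_0$ uniformly from $P$. Set $\omega_p=1$ if $\|p-p_0\|\le D$, and $\omega_p=0$ otherwise.
2. Repeat the following at most $4\Lambda^2+1$ times, and fail if $\mathcal R(\omega)$ becomes empty.
   - (a) Use Lemma 2 to find $x=\frac1{\alpha k}\sum_p m_pp\in\mathcal R(\omega)$ with gap at most $\eta^3/4$.
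   - (b) If $x\ne0$ and $w=x/\|x\|$ is an $(\epsilon,\delta)$-approximation for $P$, return $w$.
   - (c) Let $A=\{p:m_p>0\}$. If $\|x\|>\rho/2$, keep in $A$ only the points with $\langle w,p\rangle\le(1-\epsilon/2)\rho$.
   - (d) Draw an integer $j\ge0$ with probability $2^{-j-1}$, and a standard Gaussian vector $\xi$. For every $p\in A$ with $\langle\xi,x-p\rangle\ge2\sqrt{j+1}$, decrease $\omega_p$ by $m_p$.

After Step 1, the points of positive weight have diameter at most 1.

### 2.3 Correctness

**Theorem 1.** *For all $\epsilon\in(0,1]$ and $\delta>0$, an $(\epsilon,\delta)$-approximation can be found with probability at least $2/3$ in time $(1+\delta^{-2})^{O(h)}\cdot O(h^{3/2}nd)$ and space $O(nd)$.*

Call a node *safe* if $p_0$ is an inlier and the inliers have lost at most $4\alpha k$ weight in total. Its total weight is at least $n-k-4\alpha k>\alpha k$, so $\mathcal R(\omega)$ is nonempty. Lemma 3 describes a safe node at which the algorithm does not return, and Lemma 4 bounds the probability of a useful cut.

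**Lemma 3.** *At a safe node where Step 2(b) does not return:*

1. *$m(P\setminus A)\le\alpha k\eta/4$;*
2. *there is a vector $u$ with $\|u\|\le1$ such that $\langle u,p-x\rangle\ge\eta$ for every inlier $p\in A$.*

*Proof.* If $\|x\|\le\rho/2$, the first claim is trivial and $u=w^*$ gives the second. Assume $\|x\|>\rho/2$.

The vector $w$ misses more than $k+5\alpha k$ points, and at most $k+4\alpha k$ weight has been removed. So the missed points still weigh more than $\alpha k$.

Let $m^*$ be the coefficients that minimize $\langle w,\cdot\rangle$ over $\mathcal R(\omega)$. They use the full weight of the points below some level $\theta\le(1-\epsilon)\rho$, and no weight above it. Since $m_p\le m_p^*$ below $\theta$, the gap bound gives

$$\sum_p m_p\big(\langle w,p\rangle-\theta\big)_+\le\sum_p(m_p-m_p^*)\langle w,p\rangle\le\frac{\alpha k\eta^3}{4\|x\|}\le\frac{\alpha k\eta^3}{2\rho}.$$

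Each point removed from $A$ in Step 2(c) is more than $\epsilon\rho/2$ above $\theta$. Hence $m(P\setminus A)\le\alpha k\eta^3/(\epsilon\rho^2)=\alpha k\eta/4$.

For the second claim, put $c=\max\{0,\langle w,w^*\rangle\}$, $\beta=1-\epsilon/2$ and $u_0=w^*-cw$. Then $\|u_0\|^2=1-c^2$ and $\langle u_0,x\rangle\le0$. Thus every inlier $p\in A$ has $\langle u_0,p-x\rangle\ge\rho(1-c\beta)$. Moreover,

$$(1-c\beta)^2=(1-c^2)(1-\beta^2)+(c-\beta)^2\ge\frac\epsilon4\|u_0\|^2.$$

So $u=\eta u_0/(\rho(1-c\beta))$ has norm at most 1 and satisfies the claim. □

Call a cut with label $j$ *good* if $2^j\le\Lambda$, it removes at least $3^{-j}k/4$ weight from outliers, and it removes at most $3^{-j}\alpha k$ weight from inliers.

**Lemma 4.** *Whenever both conclusions of Lemma 3 hold, there is a $j$ such that Step 2(d) makes a good cut with label $j$ with probability at least $\exp(-16\Lambda^23^{-j})$.*

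*Proof.* Put $\Delta_p=\langle u,x-p\rangle$. Then $\sum_pm_p\Delta_p=0$, and $\Delta_p\le1$ whenever $m_p>0$.

Since $\alpha\ge4$ and $\eta\le1/4$, the inliers in $A$ have mass at least $\alpha k/2$. They contribute at most $-\alpha k\eta/2$ to the sum. The points outside $A$ contribute at most $\alpha k\eta/4$. So the outliers in $A$ contribute at least $\alpha k\eta/4=4k/\Lambda$.

Let $O_j$ be the set of outliers in $A$ with $\Delta_p\ge2^j/\Lambda$. The same contribution is at most $\big(k+\sum_{j\ge0}2^jm(O_j)\big)/\Lambda$. Therefore $m(O_j)\ge3^{-j}k$ for some $j$. Fix this $j$. As $m(O_j)>0$, we have $2^j\le\Lambda$.

Suppose first that $\xi$ is drawn from the shifted Gaussian $N(su,I)$, where $s=2\sqrt{j+1}\,\Lambda2^{-j}$. Then $\langle\xi,x-p\rangle$ has mean $s\Delta_p$ and variance at most 1.

- Each point of $O_j$ is cut with probability at least $1/2$. So with probability at least $1/3$, at least a quarter of $m(O_j)$ is removed.
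- Each inlier in $A$ is cut with probability at most $e^{-2(j+1)}\le3^{-j}/7$. So the inliers lose more than $3^{-j}\alpha k$ with probability at most $1/7$.

The cut is thus good with probability more than $1/6$ under the shifted Gaussian. The density of that Gaussian relative to the standard one has second moment $e^{\|su\|^2}\le e^{s^2}$. By Cauchy–Schwarz, a standard Gaussian gives a good cut with probability at least $e^{-s^2}/36$.

Including the choice of $j$, the negative logarithm of the probability is at most

$$4(j+1)\Lambda^24^{-j}+\ln36+(j+1)\ln2\;\le\;9(j+1)\Lambda^24^{-j}\;\le\;16\Lambda^23^{-j}.$$

Here we used $\Lambda^24^{-j}\ge1$ and $(j+1)(3/4)^j\le27/16$. □

*Proof* **(of Theorem 1).** By Lemma 1, we may assume $\delta\ge20$. The point $p_0$ is an inlier with probability at least $1/2$, and then Step 1 removes no inlier.

The outliers weigh at most $k$, so the labels along any path of good cuts satisfy $\sum3^{-j}\le4$. All nodes on such a path are therefore safe. Since $3^{-j}\ge\Lambda^{-2}$, the path has at most $4\Lambda^2$ cuts.

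Consider a node on such a path with remaining outlier weight $\phi k$. We claim that the algorithm succeeds from it with probability at least $\exp(-64\Lambda^2\phi)$. This is clear if the algorithm returns there. Otherwise, by Lemmas 3 and 4, a good cut lowers $\phi$ by at least $3^{-j}/4$ with probability at least $\exp(-16\Lambda^23^{-j})$. The claim follows by induction from the deepest nodes upward.

Hence $O(e^{64\Lambda^2})$ runs suffice, and $\Lambda^2=O(h/\delta^2)=O(h\ln(1+\delta^{-2}))$. The cost of a run is given in Section 2.5. □

**Remark 1.** If $\delta>320\sqrt h$, then $\Lambda<1$ and no good cut exists. By Lemmas 3 and 4, the first $\nu$-SVM then succeeds whenever $p_0$ is an inlier.

### 2.4 Two-class SVM with Outliers

Let $P_1,P_2$ have $k_1,k_2\ge1$ outliers, with $|P_i|>(1+\delta)k_i$, and let the inliers of each class have diameter at most $D$. After negating $P_2$, the promise is that $\langle w^*,p_1+p_2\rangle\ge\rho$ for all inliers $p_i\in P_i$. We want a unit $w$ for which all such sums exceed $(1-\epsilon)\rho$ after at most $(1+\delta)k_i$ points are deleted from each $P_i$.

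**Theorem 2.** *The bounds of Theorem 1 also hold for two classes.*

*Proof.* If $w$ fails, let $B_i$ be the $\lfloor(1+\delta)k_i\rfloor+1$ lowest points of $P_i$ in direction $w$. Then $w$ misses every point of $B_1+B_2$. For $\delta\le20$, draw one point from each class at every step of Lemma 1. That proof applies with diameter $2D$.

For $\delta\ge20$, keep a weight vector for each class. Find $x=x_1+x_2$ in the sum of the two reduced convex hulls, with gap at most $\eta^3/16$. This also bounds the gap of each class in direction $x$.

Suppose both classes are safe and the algorithm does not return. If $\|x\|\le\rho/2$, let $A_i$ be the whole support of $x_i$. Otherwise, the levels in the proof of Lemma 3 satisfy $\theta_1+\theta_2\le(1-\epsilon)\rho$, and we let $A_i$ be the support points at level at most $\theta_i+\epsilon\rho/4$.

That proof gives $m(P_i\setminus A_i)\le\alpha k_i\eta/8$. It also gives $u$ with $\langle u,p_1+p_2-x\rangle\ge\eta$ for all inliers $p_i\in A_i$. Hence, for at least one $i$, all inliers $p\in A_i$ satisfy $\langle u,p-x_i\rangle\ge\eta/2$.

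Lemma 4 applies to this class with $\eta/2$ and $2\Lambda$ in place of $\eta$ and $\Lambda$. We choose the class to cut by a fair coin. A path of good cuts has length $O(\Lambda^2)$, so the success probability remains $\Omega(e^{-O(\Lambda^2)})$. □

One class is the special case in which $P_2$ consists of copies of the origin. The time and communication lower bounds below thus apply to two classes as well.

### 2.5 Time and Space Complexity

Minimizing a linear function over $\mathcal R(\omega)$ is a weighted selection and takes $O(nd)$ arithmetic operations. A node therefore costs $O(h^{3/2}nd)$, and a run visits $O(\Lambda^2+1)$ nodes. Only the current node is stored.

The algorithm also works when $P$ is split between two parties with shared randomness. Suppose the input numbers are $B$-bit multiples of a common unit. Each party keeps the weights of its own points. An iteration of Lemma 2 needs one weighted quantile, found by binary search, and one weighted sum. The step sizes are fixed rationals, so all numbers have polynomial length. Step 2(d) is local, and Lemma 1 exchanges only counts and input points. The total is $(1+\delta^{-2})^{O(h)}\mathrm{poly}(h,d,B,\log n)$ bits.

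## 3 Lower Bounds

Randomized ETH (cf. Impagliazzo and Paturi 2001) asserts that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$. All algorithms below must succeed with probability at least $2/3$, and all parameters are rational.

**Theorem 3.** *Assume randomized ETH. There is a constant $c>0$ such that, for every fixed $\delta>0$, no algorithm finds an $(\epsilon,\delta)$-approximation in time $(1+\delta^{-2})^{ch}$ times a polynomial in the input length. This remains true if $\epsilon$ is fixed to any value in $(0,1]$, or if instead $D/\rho$ is fixed to any positive value.*

**Theorem 4.** *There are constants $c,C>0$ with the following property. Whenever $h\ge C(1+\delta)^2$, there is a family of instances, with $d$ and $\log n$ polynomial in $h$ and $\log(2+1/\delta)$, on which:*

1. *Two parties sharing $P$ need $\Omega((1+\delta^{-2})^{ch})$ bits of communication to find an $(\epsilon,\delta)$-approximation.*
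2. *An algorithm that finds one with $b$ bits of memory and $\pi$ passes over $Tn/k$ independent uniform samples from $P$, where $T\ge1$, satisfies*
$$\pi b\,(1+\delta)^3T^3=\Omega\big((1+\delta^{-2})^{ch}\big).$$

Section 3.1 turns linear inequalities into points. Section 3.2 builds a gadget that forces any solution to commit to a short list among exponentially many choices. Sections 3.3 and 3.4 prove the two theorems. We write $\psi(\delta)=\ln(1+\delta^{-2})$.

### 3.1 From Linear Constraints to SVM

Fix an integer norm bound $\sigma\ge1$ and a tolerance $\tau\in(0,1)$. A *constraint* is a rational inequality $\langle g,v\rangle\ge b$. Its *size* is $\max\{\|g\|,|b|/\sigma\}$. A vector $v$, of any norm, *breaks* the constraint if $b-\langle g,v\rangle$ exceeds $\tau$ times its size.

**Lemma 5.** *Let $\Phi$ be a finite set of constraints, and $V$ a finite set of vectors of norm at most $\sigma$. Suppose $h\ge(300\sigma/\tau)^2$. Then there are points $p_*$ and $p_\varphi$ for $\varphi\in\Phi$, of diameter at most $D$, such that:*

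1. *For each $v\in V$, some unit $w$ has margin at least $\rho$ on $p_*$ and on every $p_\varphi$ for which $v$ satisfies $\varphi$.*
2. *For each unit $w$ that does not miss $p_*$, there is a $v$ such that $w$ misses $p_\varphi$ whenever $v$ breaks $\varphi$.*

*Such points can be computed from $\Phi$ and the parameters in polynomial time, without knowing $V$. They also exist in dimension $O(h\log(2|V||\Phi|))$.*

*Proof.* Scale so that $D=1$. Dividing the vectors by $\sigma$ and replacing $\tau$ by $\tau/\sigma$, we may assume $\sigma=1$. Ignore constraints of size zero, and scale the others by powers of two to have size in $(1/2,1]$.

Take a matrix $\Pi$ such that, for all constraints and all $v\in V$,

$$\|\Pi g\|\le2,\qquad\|\Pi v\|\le2,\qquad|\langle\Pi g,\Pi v\rangle-\langle g,v\rangle|\le\tau/4.$$

The identity is one choice. By the Johnson–Lindenstrauss lemma (Achlioptas 2003), a scaled sign matrix with $O(\tau^{-2}\log(2|V||\Phi|))$ rows is another. Put $g'=\Pi g/2$ and $b'=(b-\tau/4)/4$.

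Let $t\in[\sqrt\epsilon/4,\sqrt\epsilon/2]$ be a power of two, and define

$$p_*=\Big(\frac{\rho}{1-t^2},\,0\Big),\qquad p_\varphi=\Big(\frac{\rho-tb'/4}{1-t^2},\ \frac{g'}4\Big).$$

All these points are within distance $1/2$ of $p_*$. The vector $w(v')=(1-t^2,tv')$ satisfies $\langle w(v'),p_*\rangle=\rho$ and

$$\langle w(v'),p_\varphi\rangle=\rho+\frac t4\big(\langle g',v'\rangle-b'\big).\tag{1}$$

For the first claim, take $v'=\Pi v/2$. Then $\|w(v')\|\le1$, and (1) is at least $\rho$ if $v$ satisfies $\varphi$. Normalizing $w(v')$ does not decrease these margins.

For the second claim, the first coordinate of $w$ is positive. So $w=\beta\,w(v')$ for some $v'$ and some $0<\beta\le1/(1-t^2)$. If $w$ does not miss $p_\varphi$, then (1) exceeds $(1-\epsilon)(1-t^2)\rho$. Hence

$$\langle g',v'\rangle-b'>-4\rho(\epsilon/t+t)\ge-18/\sqrt h\ge-\tau/16.$$

The vector $v=2\Pi^{\mathsf T}v'$ then has $\langle g,v\rangle\ge b-\tau/2$, so it does not break $\varphi$. □

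Our constraints will be either *soft* or *hard*. Given a budget $k$, the SVM instance contains one copy of each soft point, and $W=\lfloor(1+\delta)k\rfloor+1$ copies of $p_*$ and of each hard point. Lemma 5 has two consequences.

- If some $v\in V$ satisfies all hard constraints and all but $k$ soft ones, the promise of Definition 1 holds.
- Every $(\epsilon,\delta)$-approximation yields a $v$ that breaks no hard constraint and at most $(1+\delta)k$ soft ones.

### 3.2 Forcing a Short List

Let $\kappa=10^{-3}$. We distinguish two cases.

- **Case I** ($\delta\le\kappa/128$). Put $s=1$ and $Q=\lfloor\kappa/\delta\rfloor$.
- **Case II** ($\delta>\kappa/128$). Put $s=\lceil1+\delta\rceil$ and $Q=128$.

In both cases, put $q=sQ$, $L=32s$ and $\tau=\kappa/(256s)$. With absolute constants,

$$\tau^2\ln Q=\Theta(\psi(\delta)).\tag{2}$$

Let $K\ge1$ and $M\le Q^{K/16}$ be integers. Choose independent uniform words $c_1,\dots,c_M\in[q]^K$, and regard each as a subset of $[K]\times[q]$. For $U\subseteq[K]\times[q]$, let $S(U)=\{i:|c_i\cap U|>K/4\}$.

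**Lemma 6.** *With probability at least $0.97$, we have $|S(U)|\le L$ for all $U$ with $|U|\le sK$.*

*Proof.* It suffices to consider the at most $(eQ)^{sK}$ sets of size exactly $sK$. For each, $|c_i\cap U|$ is a sum of independent indicators with mean $K/Q$. By Chernoff's bound, $i\in S(U)$ with probability at most $(4e/Q)^{K/4}\le Q^{-K/8}$. The total failure probability is at most

$$(eQ)^{sK}(MQ^{-K/8})^{L}\le(e/Q)^{sK}<0.03.\qquad\square$$

Fix such words. The *gadget* has variables $a\in\mathbb R^{[K]\times[q]}$ and $\lambda\in\mathbb R^M$. Its intended solutions are $v_i=(\mathbf 1_{c_i},e_i)$, where $e_i$ is the $i$-th unit vector. For each $U$ with $|U|\le sK$, it has the hard constraint

$$\frac{a(U)}K\le\frac14+\frac34\,\lambda(S(U)).\tag{3}$$

Its other constraints, for all $j\in[K]$ and $x\ne x'$ in $[q]$, are as follows.

| | Soft | Hard | Budget $k$ |
|---|---|---|---|
| Case I | $a_{j,x}\ge1$ | $a_{j,x}+a_{j,x'}\le1$ | $K(q-1)$ |
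| Case II | $a_{j,x}\le0$ | $\sum_xa_{j,x}\ge1$ | $K$ |

Each $v_i$ satisfies all hard constraints and all but $k$ soft ones.

**Lemma 7.** *If $(a,\lambda)$ breaks no hard constraint, then it breaks at least $k$ soft ones. If it also breaks at most $(1+\delta)k$ soft ones, then $\lambda(S)\ge1-4\kappa$ for some $S$ with $|S|\le L$.*

*Proof.* In Case I, let $U$ index the unbroken soft constraints. Their coordinates are at least $1-\tau$, so the hard constraints allow at most one for each $j$. This gives the first claim. Under the second hypothesis, $|U|\ge K(1-\delta(q-1))\ge(1-\kappa)K$.

In Case II, let $U$ index the broken soft constraints. Every other coordinate is at most $\tau$. So for each $j$, the coordinates in $U$ sum to at least $1-\tau\sqrt q-\tau q\ge1-\kappa$. This gives the first claim. Under the second hypothesis, $|U|\le sK$.

In both cases, we obtain $|U|\le sK$ and $a(U)\ge(1-2\kappa)K$. Constraint (3) has size at most $\sqrt{19s}$, so it holds up to an additive error $\kappa$. Thus $\lambda(S(U))\ge1-4\kappa$. □

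### 3.3 Running Time

**Main idea.** One gadget could choose among all $2^N$ assignments of a formula, but it would be too large to write down. We instead encode the assignment as a square array, and give each row and each column its own gadget. Together they have squared norm $O(N/\ln Q)$, and they force short lists on most rows and columns. Further constraints extract one assignment from these lists. Their variables add only a constant to the squared norm, however long the lists are.

**Encoding.** Fix $\delta$, and take the gadget parameters $s,Q,L,\tau$ for $\delta'=\delta/\kappa$. Since $\kappa^2\psi(\delta)\le\psi(\delta')\le\psi(\delta)$, equation (2) still holds. Let $J$ be a large even constant, and consider a 3-CNF formula with $N$ variables, where $N$ is sufficiently large.

Let $\mathbb F$ be the field with $2^{\lceil4N/J^2\rceil}$ elements. Let $\mathcal C\subseteq\mathbb F^J$ be a Reed–Solomon code of dimension $J/2$, whose distance exceeds $J/2$. Write the bits of an assignment into a $(J/2)\times(J/2)$ array over $\mathbb F$. Extend it to the $J\times J$ array whose rows and columns all lie in $\mathcal C$.

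Rows and columns are called *lines*. Each of the $2J$ lines receives a gadget whose choices are the words of $\mathcal C$. Thus

$$M=|\mathcal C|,\qquad K=\lceil16\ln M/\ln Q\rceil=O\big(N/(J\ln Q)\big).$$

The total budget is $2Jk$.

**Axioms.** Introduce formal variables $z_{\ell,c}$, meaning that line $\ell$ holds the word $c$, and $z_{e,f}$, meaning that cell $e$ holds $f\in\mathbb F$. For $u\in\mathbb F^J$, let $\hat u$ be a fixed nearest codeword. The *axioms* are the constant 1 and the following polynomials.

- (A1) $-z_{\ell,c}\,z_{\ell',c'}$, where row $\ell$ and column $\ell'$ cross at $e$, and $c(e)\ne c'(e)$.
- (A2) $z_{e,f}-\sum_{c\in S}z_{\ell,c}$, where $e\in\ell$, $|S|\le L$, and $c(e)=f$ for all $c\in S$.
- (A3) $4\sum_{e\in\ell}(1-z_{e,u(e)})-J(1-z_{e',\hat u(e')})$, where $e'\in\ell$ and $u\in\mathbb F^J$.
- (A4) $2-z_{e_1,f_1}-z_{e_2,f_2}-z_{e_3,f_3}$, where $e_1,e_2,e_3$ store the variables of a clause, and $f_i$ makes its $i$-th literal false.

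All axioms are nonnegative on the array of a satisfying assignment. For (A3), the reason is that every codeword other than $\hat u$ differs from $u$ in at least $J/4$ places.

**Lifting.** For a line $\ell$ and a list $S\subseteq\mathcal C$ with $|S|\le L$, the *outcomes* are the polynomials $z_{\ell,c}$ for $c\in S$, and $1-\sum_{c\in S}z_{\ell,c}$. We call the last one "undefined". Put $r=\lceil\kappa^{-2}\ln(L+1)\rceil$. An *event* is a product of at most $r+1$ outcomes.

Introduce a real variable for each nonconstant formal monomial of degree at most $r+3$. These variables define a linear functional $\mathcal E$ on polynomials, with $\mathcal E[1]=1$. Identify the variable $\lambda_c$ in the gadget of $\ell$ with $\mathcal E[z_{\ell,c}]$. Add the hard constraints

$$\mathcal E[H\cdot X]\ge0\qquad\text{for every event $H$ and axiom $X$}.\tag{4}$$

A satisfying assignment gives an intended solution, which meets all hard constraints and all but $2Jk$ soft ones.

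**Lemma 8.** *There is a $\mu>0$, depending only on $J$ and $L$, with the following property. Suppose that (4) holds up to additive error $\mu$, and that lists $S_\ell$ of size at most $L$ satisfy*

$$\frac1{2J}\sum_\ell\sum_{c\in S_\ell}\mathcal E[z_{\ell,c}]\ge1-5\kappa.\tag{5}$$

*Then the formula is satisfiable.*

*Proof.* First suppose that (4) holds exactly. Consider any sequence of at most $r+1$ lines, with repetitions allowed. The values of $\mathcal E$ on products of their outcomes, for the lists $S_\ell$, form a probability distribution. These distributions have consistent marginals.

Choose a row and $r$ columns independently and uniformly, and call their outcomes $Y,Y_1,\dots,Y_r$. For every choice of lines, the chain rule for mutual information gives

$$\sum_{t=1}^rI(Y;Y_t\mid Y_1,\dots,Y_{t-1})\le\ln(L+1).$$

So for some $t$, the $t$-th term averages at most $\kappa^2$.

By (5) and (A1), with probability at least $1-10\kappa$, both $Y$ and $Y_t$ are defined and agree where they cross. Now resample them independently given $Y_1,\dots,Y_{t-1}$. By Pinsker's and Jensen's inequalities, this probability drops by at most $\kappa$.

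We can therefore fix the first $t-1$ columns and their outcomes so that it remains at least $1-11\kappa$. This fixes an event $H$ with $\mathcal E[H]>0$. Put

$$\nu(e,f)=\mathcal E[H(1-z_{e,f})]\,/\,\mathcal E[H].$$

Let $f_e$ be a most likely value assigned to cell $e$ by its row, given $H$. Take $f_e=0$ if the row is always undefined. The probability that an independently drawn row and column agree at $e$ is at most the probability that the row assigns $f_e$. The crossing cell is uniform, so by (A2), the average of $\nu(e,f_e)$ over all cells is at most $11\kappa$.

Decode each row of $(f_e)$ to its nearest codeword, obtaining $(f'_e)$. By (A3), $\nu(e,f'_e)$ is at most four times the previous average over the row of $e$. So its average over any column is at most $44\kappa$.

Next decode each column, obtaining $(f''_e)$. By (A3) again, every cell has

$$\nu(e,f''_e)\le176\kappa<1/3.$$

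By (A4), the three values of $\nu$ for a falsified clause would sum to at least 1. Hence the assignment stored in $(f''_e)$ satisfies the formula.

It remains to allow an error. The argument uses only the listed words, and field elements obtainable from their entries and 0 by two rounds of decoding. Take (5) together with the constraints (4) that mention only these words and elements. If the formula is unsatisfiable, this linear system is infeasible.

After clearing denominators, its number of variables and its integer coefficients are bounded in terms of $J$ and $L$. Up to renaming variables, there are finitely many such systems. By Farkas' lemma, each infeasible one stays infeasible under some positive additive error. Let $\mu$ be the least of these errors. □

*Proof* **(of Theorem 3).** Store each monomial variable multiplied by a constant $\Gamma\ge1$. This does not increase the size of any gadget constraint, so Lemma 7 still applies.

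An intended solution has $J^2+2J$ true formal variables. We can therefore take

$$\sigma=\Big\lceil\sqrt{2JK+\Gamma^2(J+1)^{2(r+3)}}\Big\rceil.$$

Since $\sigma\ge\Gamma$, each constraint (4) has size $O_{J,L}(1/\Gamma)$. Choose $\Gamma=\Gamma(J,L)$ so that an unbroken one holds up to error $\mu$.

For large $N$, we have $\sigma^2=O(N/\ln Q)$ with an absolute constant. By (2), Lemma 5 applies with

$$h=\Theta(\sigma^2/\tau^2)=O(N/\psi(\delta)),\tag{6}$$

again with absolute constants. We can reach such an $h$ by choosing $D/\rho$ for a given $\epsilon$, or by choosing $\epsilon$ for a given $D/\rho$.

If the formula is satisfiable, the SVM instance meets the promise. Conversely, an $(\epsilon,\delta)$-approximation yields a vector that breaks no hard constraint and at most $(1+\delta)2Jk$ soft ones.

By Lemma 7, this vector breaks at least $k$ in every gadget. So it breaks more than $(1+\delta')k$ in at most a $\kappa$ fraction of them. Give those lines empty lists, and give the others the lists of Lemma 7. Then (5) holds, and the formula is satisfiable by Lemma 8.

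Thus we can decide the formula by running the SVM algorithm up to its time limit and checking its output. Sampling the words in Lemma 6 adds error probability at most $0.03$.

The numbers of gadget constraints, monomials, events and axioms are all $2^{O_\delta(N/J)}$ for large $N$, and so is the construction time. By (6), an algorithm as in the theorem would decide 3-SAT in time $2^{O(cN)+O_\delta(N/J)}$. The first constant is absolute, while the second may also depend on the algorithm. Choose $c$ small in terms of $c_0$ alone, and then choose $J$ large. This contradicts randomized ETH. □

### 3.4 Communication and Memory

*Proof* **(of Theorem 4).** Use a single gadget for $\delta$, with $\sigma=\lceil\sqrt{K+1}\rceil$ and the largest $K$ allowed by Lemma 5. Then $K=\Theta(h\tau^2)$. By (2),

$$M=\lfloor Q^{K/16}\rfloor=e^{\Theta(h\psi(\delta))}.$$

Call the constraint $\lambda_i\le0$ *veto $i$*. The vector $v_i$ satisfies every other veto. Embed the gadget and all vetoes by the low-dimensional version of Lemma 5. The logarithm of the number of constraints is $O(sK\ln Q)$, so $d$ and $\log n$ are as claimed.

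An instance consists of the gadget and some of the vetoes, taken as hard constraints. It meets the promise whenever a veto is absent. Since $L\tau<1-4\kappa$, Lemmas 5 and 7 show that every $(\epsilon,\delta)$-approximation misses the point of some veto. It cannot miss one that is present. So every approximation names an absent veto.

**Communication.** Let the parties hold sets $X,X'\subseteq[M]$. The first takes the gadget and the vetoes outside $X$. The second takes the vetoes outside $X'$. If $X\cap X'\ne\emptyset$, an approximation names a common element, which they can check with $O(\log M)$ more bits. Set disjointness needs $\Omega(M)$ bits (Kalyanasundaram and Schnitger 1992; Razborov 1992), which proves the first claim.

**Memory.** Let $P_0$ contain all vetoes, and let $P_i$ contain all but veto $i$. Fix the algorithm's random bits so that, for uniform $i$, it identifies $i$ from samples of $P_i$ with probability at least $2/3$.

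Cut the sample into $t=O((1+\delta)T)$ segments of length at most $|P_0|/(2W)$. Probabilities below refer to samples from $P_0$. Let $E_{ij}$ be the event that segment $j$ avoids veto $i$, so $\Pr[E_{ij}]\ge1/2$. Sampling from $P_i$ is the same as conditioning on $E_{ij}$ for all $j$.

The *transcript* lists the memory contents at the ends of all segments in all passes. It has $\pi tb$ bits and determines the answer. The samples that give a fixed transcript form a product set $A_1\times\dots\times A_t$. Its probability under $P_i$ is its probability under $P_0$ times

$$\prod_j\frac{\Pr[E_{ij}\mid A_j]}{\Pr[E_{ij}]}.\tag{7}$$

Let $B_j$ be the set of $i$ for which the $j$-th factor is less than $1-1/(10t)$. Put $Z=\sum_{i\in B_j}(\Pr[E_{ij}]-\mathbf 1_{E_{ij}})$, so that $\mathbb E[Z\mid A_j]\ge|B_j|/(20t)$.

Indicators of empty bins are negatively associated (Dubhashi and Ranjan 1998). Hence Hoeffding's bound $\mathbb Ee^{\beta Z}\le e^{\beta^2|B_j|/8}$ holds for $\beta>0$. Jensen's inequality then gives

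$$\frac{\beta|B_j|}{20t}\le\frac{\beta^2|B_j|}8+\ln\frac1{\Pr[A_j]}.$$

Taking $\beta=1/(5t)$ yields $|B_j|\le200t^2\ln(1/\Pr[A_j])$. Sum over $j$ and average over transcripts. Their entropy is at most $\pi tb$, so the expected size of $\bigcup_jB_j$ is at most $200\pi t^3b$.

For $i$ outside this union, (7) is at least $0.9$. A transcript names only one index. The algorithm therefore fails with probability at least

$$0.9\Big(1-\frac{200\pi t^3b+1}M\Big).$$

This is at most $1/3$ only if $\pi t^3b=\Omega(M)$. □

**Remark 2.** Two parties can expand and evaluate a node of the RGD-tree with polynomial communication. So the pruning and boosting heuristics of Ding and Xu (2015) cannot keep the worst-case guarantee with fewer than $(1+\delta^{-2})^{\Omega(h)}$ nodes, up to polynomial factors.

## 4 Conclusions

The margin loss and the ratio $D/\rho$ affect the exponent of SVM with outliers only through $h$, the number of Gilbert steps on clean data. Outliers turn that number into $(1+\delta^{-2})^{\Theta(h)}$. This curve has the RGD-tree at one end and a single $\nu$-SVM at the other.

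Our time lower bound treats each fixed $\delta$, while the unconditional bounds also let $\delta$ vary with $h$. The hard instances have a small fraction of outliers, and we have not optimized the constants in the exponents.
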